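# CP-GAN with Narrow Discriminators: Width $O(\lceil n/d\rceil)$ Leaves No Bad Basin

Claude

*Autonomous unpublished manuscript*

## Abstract

CP-GAN, also called the relativistic pairing GAN, has no bad basin on $n$ data points when its discriminator can fit arbitrary values on any $2n$ points. A ReLU network with one hidden layer needs at least $2n-2$ neurons for this. We prove that $8n/d+12$ neurons already give the same landscape for data in general position in $\mathbb R^d$, and that twelve neurons suffice for affinely independent data. The generated points are arbitrary. The result covers general concave losses and the common activations, and gives a guarantee on a sublevel set for narrower networks. The order $n/d$ is optimal for reproducing the landscape. Some width condition is also necessary for the absence of bad basins: on suitable collinear data, every width between $9$ and $n/3-2$ creates one, whose depth can approach half the range of the loss.

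## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) trains a generator to minimize a loss that is itself a maximum over discriminators. On a data set $X=(x_1,\dots,x_n)$, this outer loss is a non-convex function of the generated points $Y=(y_1,\dots,y_n)$. Its landscape depends on both the loss function and the class of discriminators.

The role of the loss function was studied in the CPGAN paper (Anonymous, n.d.). With all continuous discriminators allowed, the original JS-GAN has $n^n-n!$ sub-optimal strict local minima. For the coupled loss CP-GAN, in contrast, every $Y$ is joined to a global minimum by a non-increasing path (Proposition 2 there). The coupled loss is due to Jolicoeur-Martineau (2019). Sun et al. (2020) extended the theorem to concave losses, and to neural discriminators that interpolate arbitrary values on any $2n$ distinct points. Their result motivates the loss of R3GAN (Huang et al., 2024). They also observed experimentally that coupling helps narrow networks, which the interpolation hypothesis does not cover.

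Work on memorization suggests that fewer neurons might do. Baum (1988) fitted binary labels on $n$ points in general position with about $n/d$ threshold neurons, and Bubeck et al. (2020) fitted real labels with $4\lceil n/d\rceil$ ReLU neurons. These results do not give a landscape theorem, which must hold at every $Y$. The generated points may be collinear, or may be affine combinations of the data. Even for affinely independent data, a bounded number of neurons in one hidden layer cannot always separate $X$ from $Y$ (Claim 4.1).

**Our contributions.** We show that the coupled loss avoids this obstacle, because it involves only the differences $f(x_i)-f(y_i)$.

- For data in general position, CP-GAN has no bad basin once the discriminator has $8n/d+12$ neurons. For affinely independent data, twelve ReLU or six tanh neurons suffice, whatever $n$ is. At every width $m\ge12$, data in general position have no bad basin within order $md/n$ of the optimal value.
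- JS-GAN keeps all its mode-collapsed strict local minima at the width where CP-GAN has none.
- Reproducing the unrestricted CP-GAN landscape needs $n/(2d)$ ReLU neurons for some data in general position, and order $n/(d\log n)$ for every data set.
- For $m\ge9$ and $n\ge3m+6$, there are collinear data on which CP-GAN with $m$ ReLU neurons has a bad basin. Thus, over arbitrary distinct data, the width needed to exclude bad basins has order exactly $n$.

As in the earlier landscape theorems, the pairing is fixed and the weights are unbounded. We make no claim about training dynamics.

**Outline.** Section 2 defines the losses and discriminators, and Section 3 describes the data model. Section 4 treats JS-GAN. Section 5 states the main theorem and the lower bounds. The appendices contain the proofs.

## 2 Losses and Discriminators

### 2.1 JS-GAN and CP-GAN

Let $\ell(t)=\log(1+e^{-t})$, and let $\mathcal F$ be a class of functions $\mathbb R^d\to\mathbb R$. The outer losses of JS-GAN and CP-GAN are

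$$
g^{\rm JS}_{\mathcal F}(Y)=\sup_{f\in\mathcal F}\,-\frac1n\sum_{i=1}^n\big[\ell(f(x_i))+\ell(-f(y_i))\big],
\qquad
g_{\mathcal F}(Y)=\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n h\big(f(x_i)-f(y_i)\big).
$$

Following Sun et al. (2020), we assume that $h:\mathbb R\to\mathbb R$ is concave and that $\sup h=0>h(0)$. We write $\eta=-h(0)$. The original CP-GAN has $h=-\ell$ and $\eta=\log2$. The hinge and least-squares losses also qualify. We call $f(x_i)-f(y_i)$ the $i$-th *margin* of $f$.

### 2.2 Narrow Discriminators

The networks of width $m$ with activation $\sigma$ form the class

$$
\mathcal F_m^\sigma=\Big\{u\mapsto c+\sum_{j=1}^m a_j\,\sigma(w_j^Tu+b_j)\Big\}.
$$

We write $\mathcal F_m$ for the ReLU class. Throughout, $\sigma$ is one of the following activations, each with a constant $p$:

- $p=4$ for ReLU, leaky ReLU, softplus, ELU, GELU and SiLU;
- $p=2$ for tanh and the sigmoid.

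A class $\mathcal F$ *dominates* $\mathcal F_m^\sigma$ if, on every finite set, each member of $\mathcal F_m^\sigma$ is a limit of members of $\mathcal F$. Examples are $\mathcal F_m^\sigma$ itself and the class of all continuous functions. Any deeper fully connected ReLU architecture with $m$ neurons in its first hidden layer dominates $\mathcal F_m$, since a ReLU with a large bias acts affinely on a finite set.

## 3 Micro-GAN with Independent Data

We use the Micro-GAN model of the CPGAN paper: $x_1,\dots,x_n\in\mathbb R^d$ are distinct, and $Y$ ranges over $\mathbb R^{d\times n}$. One parameter will measure the geometry of the data.

**Definition 3.1.** *For an integer $r\ge1$, the data are $r$-independent if every set of at most $2r$ data points is affinely independent.*

Distinct points are always $1$-independent. Points in *general position*, meaning that any $d+1$ or fewer are affinely independent, are $\lceil d/2\rceil$-independent. Independent samples from a density are almost surely in general position. Affinely independent points are $n$-independent.

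**Definition 3.2.** *Draw an arc $i\to j$ whenever $y_i=x_j$. An index is cyclic if it lies on a directed cycle, loops included. Let $N(Y)$ be the number of non-cyclic indices.*

Thus $N(Y)=0$ exactly when $Y$ is a permutation of $X$. When $\mathcal F$ consists of all continuous functions, the CPGAN paper (for $h=-\ell$) and Sun et al. (2020) showed that

$$
g_{\mathcal F}(Y)=h(0)+\frac\eta n\,N(Y).\tag{1}
$$

We call $Y$ *global-min-reachable* if a continuous path with non-increasing loss leads from $Y$ to a global minimum. A loss has *no bad basin* if every $Y$ is global-min-reachable.

## 4 Analysis of JS-GAN

### 4.1 Narrow JS-GAN Keeps Its Bad Basins

We first check that the comparison between the two losses survives at small width.

**Proposition 1.** *Let the data be $r$-independent, and let $m\ge4\lceil n/r\rceil+3$. Suppose that every $y_i$ is a data point and that $Y$ is not a permutation of $X$. Then $Y$ is a sub-optimal strict local minimum of $g^{\rm JS}_{\mathcal F_m}$. There are $n^n-n!$ such points.*

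### 4.2 Separating the Samples Needs Growing Width

On a line, a member of $\mathcal F_m$ has at most $m$ breakpoints. Fitting alternating values on $2n$ collinear points therefore needs $m\ge2n-2$. Even the weaker task of telling true points from generated ones needs a width that grows with $n$, however large $d$ is.

**Claim 4.1.** *Let $n\ge2$ data points be affinely independent, and suppose $2^m<\lfloor\sqrt{2n}\rfloor$. There is a $Y$ at which the JS-GAN loss is $0$ for continuous discriminators, but $g^{\rm JS}_{\mathcal F_m}(Y)\le-\frac1n\log2$.*

## 5 Analysis of CP-GAN

### 5.1 Narrow CP-GAN Has No Bad Basin

**Proposition 2 (main theorem).** *Let the data be $r$-independent, and let $\mathcal F$ dominate $\mathcal F_m^\sigma$ with $m\ge3p$. Put $k=r(\lfloor m/p\rfloor-2)$.*

*(i) For every $Y\in\mathbb R^{d\times n}$,*

$$
h(0)+\frac\eta n\min\{N(Y),k\}\ \le\ g_{\mathcal F}(Y)\ \le\ h(0)+\frac\eta n N(Y).\tag{2}
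$$

*In particular, the minimal value is $h(0)$, attained exactly at the permutations of $X$.*

*(ii) Every $Y$ with $N(Y)\le k$ is global-min-reachable. This includes every $Y$ with $g_{\mathcal F}(Y)<h(0)+\eta k/n$.*

*(iii) If*

$$
m\ \ge\ p\big(\lceil n/r\rceil+2\big),\tag{3}
$$

*then (1) holds for every $Y$, and $g_{\mathcal F}$ has no bad basin.*

Taking $r=1$ and all continuous discriminators recovers Proposition 2 of the CPGAN paper and Theorem 2 of Sun et al. (2020). Larger values of $r$ give the improvement in width.

**Corollary 5.1.** *The loss $g_{\mathcal F_m^\sigma}$ has no bad basin if the data are in general position and $m\ge p(2n/d+3)$, or if they are affinely independent and $m\ge3p$.*

For $50{,}000$ points in general position in dimension $3072$, condition (3) asks for $140$ ReLU neurons. The interpolation hypothesis asks for at least $99{,}998$ in one hidden layer.

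The case $n=2$ shows the difficulty. Let $y_1=y_2=(x_1+x_2)/2$. If $f$ is affine on the segment $[x_1,x_2]$, its two margins cancel, so it does no better than a constant. Some neuron must therefore cut this segment. For general $n$, there can be too many such segments to cut them all. We show that it is enough to cut those belonging to a minimum feedback vertex set of an auxiliary digraph, and that three colors suffice to do so. The margins then form a triangular linear system.

As in Sun et al. (2020), the paths lift to the parameters of a generator. If $Y=W\Phi$, where the matrix $\Phi$ of last-layer features has rank $n$, then $W(s)=W+(Y(s)-Y)\Phi^{+}$ generates $Y(s)$.

### 5.2 The Order $n/d$ Is Needed for the Exact Landscape

**Proposition 3.** *Consider ReLU discriminators.*

*(i) Let $n$ be even and $x_i=(i,i^2,\dots,i^d)$. These points are in general position, and some $Y$ satisfies $N(Y)=n$ and $g_{\mathcal F_m}(Y)\le h(0)+2md\,\eta/n$. Hence (1) fails if $m<n/(2d)$.*

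*(ii) For any distinct data, if (1) holds for $\mathcal F_m$ at every $Y$, then*

$$
m\ \ge\ \frac{\lfloor n/2\rfloor}{2(d+1)\log_2(n+1)}.
$$

In general position, $k$ has order $md$. Part (i) thus shows that $k$ in (2) cannot be improved by more than a constant factor.

### 5.3 Too Narrow a Discriminator Creates Deep Basins

Failure of (1) does not by itself give a bad basin. The next result shows that bad basins do occur.

**Proposition 4.** *Let $h=-\ell$, $d\ge1$, $m\ge9$ and $n\ge3m+6$. There are $n$ distinct collinear data points and a configuration $Y^0$ such that every continuous path from $Y^0$ to a global minimum of $g_{\mathcal F_m}$ contains a point $Y$ with*

$$
g_{\mathcal F_m}(Y)\ \ge\ g_{\mathcal F_m}(Y^0)+\frac{n-3m-5}{2n}\log2 .
$$

The loss takes values in $[-\log2,0]$, so this lower bound on the barrier approaches half that range as $n/m\to\infty$. For $r=1$, the proposition shows that (3) has the right order for the absence of bad basins itself. For data in general position with $d$ large, we prove optimality only for the identity (1). Whether bad basins occur there at every width below a constant times $n/d$ remains open.

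## References

Anonymous. CPGAN: Towards a better global landscape of GANs. Manuscript under double-blind review, n.d.

E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4:193–215, 1988.

E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1:151–160, 1989.

S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 100:2197–2202, 2003.

I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. *NeurIPS*, 2014.

P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10:26–30, 1935.

Y. Huang, A. Gokaslan, V. Kuleshov, and J. Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. *NeurIPS*, 2024. arXiv:2501.05441.

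A. Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. *ICLR*, 2019. arXiv:1807.00734.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

R. Sun, T. Fang, and A. Schwing. Towards a better global loss landscape of GANs. *NeurIPS*, 2020. arXiv:2011.04926.

## A Proofs in Section 4

### A.1 Two Building Blocks

A *hat* at $z$ is a function $u\mapsto(1-|w^T(u-z)|)_+$. It uses three ReLU neurons, is non-negative, and equals $1$ at $z$. For suitable $w$, it vanishes on any given finite set that omits $z$.

A *gate* is a function $t\cdot\mathbf 1_L$, where $t$ is an affine function and $L\subseteq\mathbb R^d$ is an affine subspace. The next lemma is a version of the slab construction of Baum (1988) and Bubeck et al. (2020).

**Lemma 1.** *On any finite set $Z$, a gate is a limit of members of $\mathcal F_p^\sigma$. For ReLU, it agrees on $Z$ with a member of $\mathcal F_4$.*

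*Proof.* Choose an affine function $s$ that vanishes on $L$ and at no point of $Z\setminus L$. This is possible because each point outside $L$ excludes only a proper subspace of the affine functions vanishing on $L$. If $\beta:\mathbb R\to\mathbb R$ satisfies $\beta(0)=0$, $\beta'(0)=1$ and $\beta(\pm\infty)=0$, then on $Z$,

$$
\lim_{\epsilon\to0}\ \lim_{M\to\infty}\ \epsilon^{-1}\beta\big(\epsilon t(u)+Ms(u)\big)=t(u)\mathbf 1_L(u).
$$

For ReLU, take

$$
\beta(v)=-\sigma(v+2)+2\sigma(v+1)-2\sigma(v-1)+\sigma(v-2).
$$

This equals $v$ on $[-1,1]$ and vanishes outside $[-2,2]$, so both limits are attained. For leaky ReLU the linear parts cancel, and the same expression gives a nonzero multiple of this $\beta$. Softplus, ELU, GELU and SiLU satisfy $\sigma(Mv)/M\to v_+$, which reduces them to ReLU. For tanh, take $\beta(v)=\tanh2v-\tanh v$. The sigmoid generates the same class as tanh. ∎

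### A.2 Proof of Proposition 1

Split the data into $\lceil n/r\rceil$ blocks of size at most $r$. Each block is affinely independent, and its affine hull contains no other data point. By Lemma 1, $4\lceil n/r\rceil$ neurons therefore fit arbitrary values on $X$.

Let $m_j=|\{i:y_i=x_j\}|$. It follows that

$$
n\,g^{\rm JS}_{\mathcal F_m}(Y)=\sum_j\xi(m_j),\qquad
\xi(s)=\sup_t\,[-\ell(t)-s\ell(-t)]=s\log s-(s+1)\log(s+1).
$$

The function $\xi$ is strictly decreasing and strictly convex on $[0,\infty)$. The $m_j$ have mean $1$ and are not all equal to $1$, so the loss at $Y$ exceeds the loss at $X$.

Fix $i$, and delete the term of $y_i$ from the objective. This lowers one $m_j$ by one, so it strictly raises the supremum. Hence some $f_i$ of width $4\lceil n/r\rceil$ has an objective, with that term deleted, larger than $g^{\rm JS}_{\mathcal F_m}(Y)$. By continuity, all $n$ of these inequalities persist when the objectives are evaluated at any $Y'$ close enough to $Y$.

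If such a $Y'$ differs from $Y$, then some $y'_i$ is not a data point. Subtract from $f_i$ a large multiple of a hat at $y'_i$ that vanishes on $X$. The term of $y'_i$ tends to zero, and no other term decreases. Thus $g^{\rm JS}_{\mathcal F_m}(Y')>g^{\rm JS}_{\mathcal F_m}(Y)$. ∎

### A.3 Proof of Claim 4.1

Let $q=\lfloor\sqrt{2n}\rfloor$, so that $2\le q\le n$ and $\binom q2\le n$. Let $Y$ list the midpoints of all pairs among $x_1,\dots,x_q$, with repetitions if needed. No midpoint is a data point, so continuous discriminators give the value $0$.

Let $f\in\mathcal F_m$. Since $2^m<q$, two of the $q$ points activate the same neurons, and $f$ is affine on the segment between them. Either $f\le0$ at one endpoint, or $f>0$ at the midpoint. In both cases one term of the objective is at most $-\frac1n\log2$, and all other terms are negative. ∎

## B Proof of Proposition 2

The proof has three steps. Step 1 builds discriminators with prescribed margins, Step 2 computes the loss, and Step 3 constructs the path. Step 1 uses the following graph lemma, which is proved in B.4. Loops count as directed cycles.

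**Lemma 2.** *Let $V\subseteq\{1,\dots,n\}$, and let $T_i\subseteq\{1,\dots,n\}$ for $i\in V$. Let $D$ be the digraph on $V$ with an arc $i\to j$ for each $j\in T_i\cap V$. Suppose every directed cycle contains a vertex $i$ with $|T_i|\ge2$. Then there are a set $R\subseteq V$ meeting every directed cycle and a coloring of $\{1,\dots,n\}$ with three colors such that, for each $i\in R$, the set $T_i$ contains two different colors.*

### B.1 Step 1: Prescribing the Margins

**Lemma 3.** *Let the data be $r$-independent, let $Y$ be arbitrary, and let $0\le s\le N(Y)$ be an integer. There is a set $S$ of $s$ indices such that every vector in $\mathbb R^n$ supported on $S$ is the margin vector of a sum of at most $\lceil s/r\rceil+2$ gates.*

*Proof.* **Supports.** Suppose $y_i$ is an affine combination of at most $r$ data points:

$$
y_i=\sum_j\mu_{ij}x_j,\qquad\sum_j\mu_{ij}=1.
$$

This representation is unique, since two different ones would give an affine dependence among at most $2r$ points. (This is the usual uniqueness argument for sparse representations; see Donoho & Elad, 2003.) Put $T_i=\{j:\mu_{ij}\ne0\}$. If there is no such representation, put $T_i=\emptyset$.

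Then $T_i=\{j\}$ exactly when $y_i=x_j$. For a nonempty index set $B$ with $|B|\le r$, let $L_B$ be the affine hull of $\{x_j:j\in B\}$. Uniqueness gives

$$
x_j\in L_B\iff j\in B,\qquad y_i\in L_B\iff\emptyset\ne T_i\subseteq B.\tag{4}
$$

**Ordering.** Let $V$ be the set of non-cyclic indices, and form $D$ as in Lemma 2. A cycle of $D$ on which every $T_i$ is a singleton would consist of cyclic indices, which is impossible. So Lemma 2 provides a set $R$ and a coloring.

Deleting the arcs that leave $R$ makes $D$ acyclic. Order $V$ so that each remaining arc goes from an earlier vertex to a strictly later one. Let $S$ consist of the first $s$ vertices.

**Blocks.** Let the three color classes of $S$ have sizes $s_1,s_2,s_3$. Split each class into as few blocks of size at most $r$ as possible. The number of blocks is

$$
\lceil s_1/r\rceil+\lceil s_2/r\rceil+\lceil s_3/r\rceil\le\lceil s/r\rceil+2.
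$$

Let $v\in\mathbb R^n$ be supported on $S$. For each block $B$, choose an affine function $t_B$ with $t_B(x_j)=v_j$ for $j\in B$. Put $f_v=\sum_Bt_B\mathbf 1_{L_B}$. Since the blocks are disjoint, (4) gives

$$
f_v(x_i)-f_v(y_i)=
\begin{cases}
v_i-\sum_{j\in T_i}\mu_{ij}v_j,&\text{if $T_i$ is nonempty and lies in one block},\\
v_i,&\text{otherwise}.
\end{cases}\tag{5}
$$

**Triangularity.** Suppose $i$ falls under the first case of (5). Then $i$ is non-cyclic, because otherwise $T_i$ would consist of a cyclic index, which is outside $S$. Also $i\notin R$, because blocks are monochromatic. Hence every $j\in T_i$ comes strictly after $i$. Since $T_i\subseteq S$ and $S$ is an initial segment, it follows that $i\in S$.

Consequently, each $i\notin S$ has margin $v_i=0$. On $S$, the linear map (5) is triangular with unit diagonal, so it is onto $\mathbb R^S$. ∎

### B.2 Step 2: Computing the Loss

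For any $f$, the margins at the cyclic indices sum to zero. By concavity, their $h$-values sum to at most $(n-N(Y))h(0)$. All other terms are at most zero. This gives the upper bound in (2), as in the earlier proofs of (1).

For the lower bound, apply Lemma 3 with $s=\min\{N(Y),k\}$. It uses at most $k/r+2=\lfloor m/p\rfloor$ gates. Fix $t\in\mathbb R$, and prescribe margin $t$ on $S$ and margin $0$ elsewhere. By Lemma 1, this vector is a limit of margin vectors of members of $\mathcal F_m^\sigma$, and hence of members of $\mathcal F$. A finite concave function on $\mathbb R$ is continuous, so

$$
n\,g_{\mathcal F}(Y)\ge s\,h(t)+(n-s)h(0).
$$

Taking the supremum over $t$ proves (2). Since $k\ge1$, the loss equals $h(0)$ exactly when $N(Y)=0$. This proves (i).

### B.3 Step 3: A Non-Increasing Path to a Global Minimum

We use a variant of the path in the CPGAN paper. Suppose $0<N(Y)\le k$. Keep $y_i$ fixed for each cyclic $i$, and set

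$$
y_i(\tau)=(1-\tau)y_i+\tau x_i,\qquad0\le\tau\le1,
$$

for each non-cyclic $i$. Existing cycles are preserved, so $N(Y(\tau))\le N(Y)$.

Strict inequality requires a moving point to coincide with a data point. Each moving point traverses a non-degenerate segment, so this happens at only finitely many times. Since $N(Y(1))=0$, there is a first time $\tau_1>0$ at which $N$ drops. Stop at $\tau_1$ and repeat the construction.

After at most $N(Y)$ rounds, we reach a permutation of $X$. Along the resulting path, $N$ is non-increasing and at most $k$. The two bounds in (2) therefore coincide, and $g_{\mathcal F}$ is non-increasing.

If $g_{\mathcal F}(Y)<h(0)+\eta k/n$, then (2) forces $N(Y)<k$. This proves (ii). Under (3) we have $k\ge n$, which proves (iii). Corollary 5.1 follows by taking $r=\lceil d/2\rceil$ and $r=n$. ∎

### B.4 Proof of Lemma 2

Call $i\in V$ *mixed* if $|T_i|\ge2$. The mixed vertices meet every directed cycle. Let $R$ be a set of mixed vertices with this property, of the smallest possible size.

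We claim that

$$
\Big|\bigcup_{i\in Q}T_i\Big|\ge|Q|\qquad\text{for every }Q\subseteq R.\tag{6}
$$

Let $W=V\cap\bigcup_{i\in Q}T_i$. A vertex that is not mixed has at most one outgoing arc. Starting from $j\in W$, follow these arcs until a mixed vertex is first reached, and call it $\rho(j)$. Thus $\rho(j)=j$ if $j$ is mixed, and $\rho(j)$ is undefined if no mixed vertex is reached.

Any directed cycle through $Q$ contains some $j\in W$. From $j$, the cycle must follow the forced arcs until it reaches a mixed vertex, so it contains $\rho(j)$. Hence $(R\setminus Q)\cup\rho(W)$ is also a set of mixed vertices meeting every cycle. Minimality gives $|Q|\le|\rho(W)|\le|W|$, which proves (6).

Hall's theorem (Hall, 1935) states that a finite family of finite sets satisfying (6) has distinct representatives. Choose distinct $a_i\in T_i$ for $i\in R$, and choose any $b_i\in T_i\setminus\{a_i\}$.

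Consider the undirected graph on $\{1,\dots,n\}$ with edges $\{a_i,b_i\}$. Because the $a_i$ are distinct, any vertex set $U$ spans at most $|U|$ edges. Every nonempty induced subgraph therefore has a vertex of degree at most two. Removing such a vertex and using induction gives a proper three-coloring. In it, $a_i$ and $b_i$ have different colors for every $i\in R$. ∎

## C Proof of Proposition 3

**(i)** General position follows from the Vandermonde determinant. For $1\le j\le n/2$, put

$$
y_{2j-1}=y_{2j}=(x_{2j-1}+x_{2j})/2.
$$

No generated point has an integer first coordinate, so $N(Y)=n$.

A ReLU neuron is affine on the segment $[x_{2j-1},x_{2j}]$ unless its input has strictly opposite signs at the endpoints. In that case, the nonzero polynomial $b+w^T(t,\dots,t^d)$ has a root in $(2j-1,2j)$. This can happen for at most $d$ values of $j$.

Thus any $f\in\mathcal F_m$ is affine on all but at most $md$ of the segments. On a segment where it is affine, the two margins cancel and contribute at most $2h(0)$. Every other pair contributes at most $0=2h(0)+2\eta$. Summing gives the bound.

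**(ii)** We count sign patterns, in the manner of Baum & Haussler (1989). Form $\lfloor n/2\rfloor$ disjoint pairs of indices. In each pair, choose one of the two data points and place both generated points on it. If an index $i$ is left over, put $y_i=x_i$. Each pair then has one non-cyclic index, and every cyclic index has margin zero.

If (1) holds, some $f\in\mathcal F_m$ has $h(f(x_i)-f(y_i))>h(0)$ for every non-cyclic $i$. The set $\{h>h(0)\}$ is an interval that omits $0$. After replacing $f$ by $-f$ if needed, all these margins are therefore positive. Since the choices within the pairs were arbitrary, $\mathcal F_m$ realizes all $2^{\lfloor n/2\rfloor}$ strict sign patterns of the differences within the pairs.

By Sauer's lemma (Sauer, 1972), a class of VC dimension $v$ induces at most $(n+1)^v$ subsets of a set of at most $n$ points. Affine half-spaces in $\mathbb R^d$ have VC dimension $d+1$, so there are at most $(n+1)^{m(d+1)}$ joint activation patterns on $X$.

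For a fixed activation pattern, the differences are linear forms in the $m(d+1)$ variables $(a_jw_j,a_jb_j)_{j\le m}$. Homogeneous half-spaces in these variables have VC dimension $m(d+1)$, so they give at most $(n+1)^{m(d+1)}$ strict sign patterns. Hence $2^{\lfloor n/2\rfloor}\le(n+1)^{2m(d+1)}$. ∎

## D Proof of Proposition 4

We place the data on the first coordinate axis and identify them with real numbers. We will use three facts.

1. On this axis, every member of $\mathcal F_m$ is continuous and piecewise linear, with at most $m$ breakpoints.
2. A continuous piecewise linear function of the first coordinate belongs to $\mathcal F_m$ if it has at most $m$ breakpoints and is constant near $-\infty$.
3. If some $f\in\mathcal F_m$ has no negative margin and at least $s$ positive margins, then scaling $f$ gives

$$
g_{\mathcal F_m}(Y)\ge-\log2+\frac sn\log2.\tag{7}
$$

### D.1 The Configuration

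Put $K=\lfloor(n-m-2)/2\rfloor$ and $K'=n-m-2-K\ge K$. Let $q$ be the largest odd integer, and $a$ the largest even integer, not exceeding $m+2$. Write $c_l=q-1+l/K$, so that $c_K=q$.

The data are the integers $-K',\dots,m+2$ together with $c_1,\dots,c_{K-1}$. There are $K+K'+m+2=n$ of them. We write $x\to y$ when the generated point paired with $x$ is $y$, and call this an edge with source $x$. The configuration $Y^0$ consists of a cycle and a tail:

$$
\begin{aligned}
\text{cycle:}\quad&a\to a-2\to\cdots\to2\to0\to-1\to\cdots\to-K'\to a,\\
\text{tail:}\quad&1\to3\to\cdots\to q=c_K\to c_{K-1}\to\cdots\to c_1\to a.
\end{aligned}
$$

### D.2 Step 1: The Loss at $Y^0$ Is Small

Let $f\in\mathcal F_m$. There are an odd $u$ and an even $v$ in $\{0,\dots,m+2\}$ with $f(u)\le f(v)$. Otherwise, the increments of $f$ over the $m+2$ consecutive unit intervals would alternate strictly in sign, which needs $m+1$ breakpoints.

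Let $P$ be the path that follows the tail from $u$ to $a$, and then the cycle from $a$ down to $v$. Let $C$ be the cycle. For each edge $e$, let $\Delta_e$ be its margin and put $\theta_e=\frac12(\mathbf 1_{e\in P}+\mathbf 1_{e\in C})$. Telescoping gives

$$
\sum_e\theta_e\Delta_e=\tfrac12\big(f(u)-f(v)\big)\le0.
$$

The $K$ edges with sources $c_1,\dots,c_K$ lie only in $P$. The $K'+1$ edges with sources $0,-1,\dots,-K'$ lie only in $C$. So at least $n-m-1$ edges have $\theta_e=\frac12$.

Apply the inequalities $\ell(t)\ge0$, $\ell(t)\ge\log2-t/2$ and $\ell(t)\ge-t$ to the edges with $\theta_e=0,\frac12,1$ respectively. This gives

$$
\sum_e\ell(\Delta_e)\ge(n-m-1)\log2-\sum_e\theta_e\Delta_e\ge(n-m-1)\log2.
$$

Therefore

$$
g_{\mathcal F_m}(Y^0)\le-\log2+\frac{m+1}n\log2.\tag{8}
$$

### D.3 Step 2: A Box Without Global Minima

From now on, all discriminators depend only on the first coordinate, and the *position* of a generated point means its first coordinate.

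Call an edge *loose* if its source is an odd integer $j$ with $1\le j\le q-4$. Call all other edges *tight*. Put $\delta=1/(4K)$. Let $\mathcal B$ be the closed set of configurations in which

- the generated point of the loose edge with source $j$ has position in $[j+1,j+3]$, and
- the generated point of each tight edge has position within $\delta$ of its position in $Y^0$.

The point $Y^0$ is interior to $\mathcal B$. No configuration in $\mathcal B$ has a generated point at position $1$, so a narrow hat at $1$ gives (7) with $s=1$. The loss at $Y=X$ is $-\log2$. Thus $\mathcal B$ contains no global minimum, and every path from $Y^0$ to a global minimum meets $\partial\mathcal B$.

### D.4 Step 3: The Loss on the Boundary Is Large

We prove (7) with $s=K$ for every $Y\in\partial\mathcal B$.

**Case 1: every tight edge has its original position.** Then the generated point of some loose edge, with source $j$, is at position $j+1$ or $j+3$.

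Let $f$ vanish on $(-\infty,j+1]$. On $[j+1,m+2]$, let it interpolate linearly the values $0$ at even integers and $1$ at odd integers, and extend its last piece affinely. Its breakpoints are $j+1,\dots,m+1$, so $f\in\mathcal F_m$. The margins are as follows.

- Cycle edges, and loose edges with source at most $j$, have margin zero.
- Edges with odd source from $j+2$ to $q-2$ have non-negative margin, since $f=1$ at the source and $f\le1$ on $(-\infty,m+2]$.
- The $K$ edges with sources $c_l$ have positive margin, since $f(c_l)=l/K$ and $f(a)=0$.

This settles Case 1.

In the remaining cases, some tight edge $e$ has changed position. Data points are at least $4\delta$ apart, so the new position is not a data point. Subtracting a large multiple of a hat there, chosen to vanish on the data, makes the margin of $e$ positive and lowers no other margin. This costs three neurons.

Since $m\ge9$, it suffices to find $\psi\in\mathcal F_6$ whose margins on all other edges are non-negative, with at least $K$ positive margins once $e$ is counted. We describe $\psi$ using jumps located away from all data and generated positions. Each jump is then replaced by a short ramp with two breakpoints, which changes no margin.

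**Case 2: $e$ is on the tail.** Its source is $c_l$ for some $1\le l\le K$, or it is $q-2$, in which case put $l=K+1$. Let $\tau_i=c_i-2\delta$ for $1\le i\le K+1$, and define

$$
\psi(u)=
\begin{cases}
u-q+1,&\tau_1<u<\tau_l,\\
u-q-1,&\tau_l<u<\tau_{K+1},\\
0,&\text{otherwise}.
\end{cases}
$$

There are at most three jumps, each at distance at least $\delta$ from every data and generated position. The first piece is positive, the second is negative, and both are increasing. The edges other than $e$ have the following margins.

- An edge with source $c_i$, $i\ge2$, moves left within one piece, so its margin is positive.
- The edge from $c_1$ goes from a positive value to zero.
- The edge from $q-2$ goes from zero to a negative value.
- All remaining margins are zero.

This settles Case 2.

**Case 3: $e$ is on the cycle.** Let $z$ be its source, and put $M=K'+1$. Define

$$
\psi(u)=\max\{-M,\min\{u,0\}\}-M\,\mathbf 1_{\{u>z-1/2\}},
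$$

omitting the last term if $z=-K'$. This needs at most four breakpoints. The edges other than $e$ have the following margins.

- A leftward cycle edge does not cross the jump, and $\psi$ is non-decreasing on each side of the jump. Its margin is non-negative, and is positive if the source is one of $0,-1,\dots,-K'+1$.
- The return edge from $-K'$ has margin $-K'+M=1$.
- A rightward tail edge has non-negative margin, because $\psi$ is non-increasing on $(0,\infty)$.
- A leftward tail edge lies in $[q-1-\delta,q+\delta]$. This interval contains no jump, since $z$ is even or negative. Its margin is zero.

After the hat is subtracted, at least $K'\ge K$ margins are positive. This settles Case 3.

Combining (7) and (8), every $Y\in\partial\mathcal B$ satisfies

$$
g_{\mathcal F_m}(Y)-g_{\mathcal F_m}(Y^0)\ \ge\ \frac{K-m-1}n\log2\ \ge\ \frac{n-3m-5}{2n}\log2 .
$$

By Step 2, this proves Proposition 4. ∎
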